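# Optimal Auditing and Extraction of Linear Classifiers against a Lying Model Owner

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box fairness audit depends on answers supplied by the party being audited. We determine what corrupted answers cost when the model is linear and the auditor may synthesize queries. The owner may corrupt each response adaptively with conditional probability at most $p<1/2$, and may tell $L$ further lies wherever it likes. We show that every label of an arbitrary pool of $n$ points in dimension $d$, with $b$-bit coordinates, can be recovered with probability $1-\delta$ from

$$O\!\left(\frac{d\log(nb/\delta)}{(1-2p)^2}+\frac{dL}{1-2p}\right)$$

queries. This is optimal up to a constant factor when $n\ge d^2$, $\log_2 n\le b\le n$ and $p\ge1/4$. Thus constant-rate noise costs only a constant factor over the noiseless counting bound for point location. With about $d\log(nb)$ queries, the same algorithm withstands a constant fraction of arbitrary lies, and mislabels only a proportional fraction of the pool. The results extend to cross-group queries, which never directly reveal an individual prediction. Finally, we prove that at high precision, estimating statistical parity requires as many queries as extracting the model, up to a constant factor.

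## 1 Introduction

An external auditor usually learns about a deployed classifier by sending queries to its owner. The owner has reasons to limit what the answers reveal, and may have reasons to falsify them. Yan and Zhang (2022) formulated auditing as a query problem. Ajarra and Basu (2026) added two features. Their *cross-group queries* return only differences between predictions, in order to protect the model. Their *fairness-aware adversary* corrupts responses adaptively, in order to conceal disparities.

Ajarra and Basu defend against this adversary by replacing each query with a majority vote. An audit of $N$ queries then costs about $N\log(N/\delta)/(1-2p)^2$. Every intermediate answer has to be made reliable, because one wrong answer can remove the true model from the version space. This raises a first question.

> **Q1:** What is the optimal distribution-free cost of auditing under adaptive corruption?

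An owner can also concentrate its lies on the queries that matter most. Against $L$ such lies, repetition costs $(2L+1)N$ queries, so the tolerated fraction of lies vanishes as $N$ grows.

> **Q2:** Can a query-efficient audit survive a constant fraction of arbitrary lies?

The case for specialized audits also rests on the hope that one fairness statistic is cheaper to obtain than the model.

> **Q3:** Is an accurate audit cheaper than model extraction?

We study these questions for linear classifiers, the main example in both papers. Labeling a pool under an unknown linear classifier is the classical problem of *point location* in a hyperplane arrangement. Its difficulty is that points can lie extremely close to the decision boundary, so a good approximation of the weight vector need not determine their labels.

### 1.1 Related Work

**Fairness Auditing.** Yan and Zhang (2022) audit linear classifiers under Gaussian groups with an honest owner. They also prove a lower bound of $\Omega(\min\{d,\varepsilon^{-2}\})$ for classes of VC dimension $d$. Ajarra and Basu (2026) restrict queries to a pool and give bounds in terms of a multi-group version of the star number of Hanneke and Yang (2015). As they note, this number is infinite for linear classifiers on an unrestricted domain.

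**Point Location.** Following Meyer auf der Heide (1984), Meiser (1993) and Ezra and Sharir (2019), Hopkins, Kane, Lovett and Mahajan (2020a) obtained $O(d\log^2 d\,\log(n/\delta))$ noiseless queries for arbitrary real pools. Making each of their answers reliable costs another logarithmic factor under noise, and a factor $2L+1$ under lies. Wang and Dughmi (2026) study synthesized queries for general classes and leave noise to future work.

**Search with Errors.** Optimal bounds are classical for binary search with lies (Rivest et al., 1980) and for noisy searching and sorting (Feige et al., 1994). For halfspaces, Chen, Hassani and Karbasi (2017) approximate the weight vector from noisy synthesized queries. Hopkins et al. (2020b) handle noisy comparisons under structural assumptions on the data. Alon, Moran and Moran (2026) learn $d$-dimensional rankings in $O(d^2\log n+dL)$ rounds in a different model, where the feedback is a counterexample.

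**Techniques.** From Hopkins et al. (2020a) we take the plan of rescaling the pool in the manner of Forster (2002), probing it with random linear combinations, and boosting votes on points of large margin. Lemma 3.2 adds a truncation to the reweighting theorem of Cohen et al. (2015). We also use weighted majority (Littlestone and Warmuth, 1994) and reflected counters (Page, 1954). Charging many searches to one count of possible inputs goes back to Fredman (1976). What is new is an algorithm that makes progress with a constant number of unreliable answers at a time, and never needs to trust an earlier answer.

### 1.2 Summary of contributions

- **Optimal labeling under adaptive corruption.** We give an algorithm with the bound stated in the abstract, and matching lower bounds (Theorem 3.5 and Corollary 3.6).
- **Tolerance of a constant fraction of lies.** For constant $p$, a fraction $\alpha$ of arbitrary lies causes a fraction $O(\alpha)$ of wrong labels. There are no wrong labels when $\alpha\le c/d$. Neither guarantee can be improved beyond constants.
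- **Auditing costs as much as extraction.** At high precision both tasks have query complexity
$$\Theta\!\left(\frac{d\log(1/(\varepsilon\delta))}{(1-2p)^2}+\frac{dL}{1-2p}\right),$$
even with cross-group queries (Corollary 3.7).

## 2 Problem Formulation: Auditing with Corrupted Responses

There are $k$ groups, with distributions $\mathcal D_1,\dots,\mathcal D_k$ on $\mathbb R^d\setminus\{0\}$, where $d\ge2$. Before the interaction, the owner fixes arbitrary vectors $w_1,\dots,w_k\in\mathbb R^d$. The model for group $g$ is $h_g(x)=\mathbf 1[\langle w_g,x\rangle\ge0]$. The multi-group disparity is

$$\mu=\max_{g,g'}\big(\mathbb E_{\mathcal D_g}h_g-\mathbb E_{\mathcal D_{g'}}h_{g'}\big).$$

Unlabeled samples are free. Logarithms are natural unless marked otherwise, and $c,C$ denote positive absolute constants.

**Definition 2.1 (Queries).** For $k\ge2$, a *cross-group query* (CGQ) is any tuple $(q_1,\dots,q_k)$ of vectors in $\mathbb R^d$. Its clean response is $(h_g(q_g)-h_{g'}(q_{g'}))_{g\ne g'}$. For $k=1$, a query is a membership query $q$, with clean response $h_1(q)$.

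**Definition 2.2 ($(p,L)$-owner).** Each query $t$ has an attack indicator $A_t\in\{0,1\}$. Conditionally on the entire past and on the current query, $A_t=1$ has probability at most $p<1/2$. When $A_t=1$, the response is arbitrary. In addition, the owner may falsify at most $L$ responses with $A_t=0$. We call these *paid lies*, and write $\gamma=1-2p$.

The case $L=0$ is the conditional probabilistic attack of Ajarra and Basu. The case $p=0$ is search with $L$ lies.

**Remark 2.3.** Like Yan and Zhang, and unlike Ajarra and Basu, we allow queries outside the pool. Queries may also be repeated. With pool queries alone, labeling can require $\Omega(n)$ queries in constant dimension, even for an honest owner (Dasgupta, 2004).

A *pool* is a list of $n\ge d$ nonzero points $x_1,\dots,x_n$, viewed as the rows of a matrix $X$. Its condition number is

$$\kappa=\max_{\emptyset\ne I\subseteq[n]}\frac{\|X\|_F}{\sigma^+_{\min}(X_I)},$$

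where $\sigma_{\min}^+(X_I)$ is the smallest nonzero singular value of the rows indexed by $I$.

A point is *$b$-bit*, for $b\geq 1$, if its coordinates are integers of absolute value at most $2^b$. For a $b$-bit pool, the nonzero eigenvalues of $X_I^\top X_I$ are at most $\|X\|_F^2$, and their product is a positive integer. Hence $\kappa\le\|X\|_F^d\le(nd4^b)^{d/2}$, and

$$\log\big(n\log(2\kappa)\big)=O(\log(nb)).\tag{1}$$

**Organization.** Section 3 states the lower bounds, the algorithm and its consequences. Appendices A and B contain the proofs. Appendix C lists the standard facts we use.

## 3 Auditing and Extraction in the Adversarial Regime

### 3.1 Hardness Results on Query Complexity

**Theorem 3.1 (Lower bounds).** Let $k\ge2$, $\varepsilon\le1/4$ and $\delta\le1/10$. For each statement below there are known group distributions with the following property. Any auditor that uses $Q$ queries and estimates $\mu$ within $\varepsilon$ with probability $1-\delta$, for every model and every $(p,L)$-owner, satisfies that statement.

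- (a) If $\varepsilon\le(\gamma/d)^C$, then $Q\ge c\,d\,\gamma^{-2}\log(1/\varepsilon)$.
- (b) If $p\ge1/4$, then $Q\ge c\min\{d,1/\varepsilon\}\,\gamma^{-2}\log(1/\delta)$.
- (c) $Q\ge c\min\{d,1/\varepsilon\}\,L/\gamma$.

The bounds hold even if only $w_1$ is unknown and the auditor has membership queries to $h_1$. In (a), all points have integer coordinates of size at most $2/\varepsilon$. In (b) and (c), $\mathcal D_1$ is uniform on the standard basis.

Counting outputs cannot prove (a), since an audit returns only about $\log(1/\varepsilon)$ bits. Instead we make $\mu$ approximate a strictly convex function of the weights. A convex version space on which this function is nearly constant must be small in every direction. The proof is in Appendix A.

### 3.2 Views of the Model

Fix one pool. Call $w$ *generic* if $\langle x_i,w\rangle\ne0$ for all $i$. A *scaling* is a nonzero vector $\lambda\in(\{0\}\cup[\kappa^{-n},1])^n$. The *view* $v_\lambda(w)$ of a generic $w$ is the vector $(\lambda_i\langle x_i,w\rangle)_{i\le n}$, normalized to Euclidean length one.

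For $q\in\mathbb R^n$, the sign of $\langle q,v_\lambda(w)\rangle$ equals the sign of $\langle\sum_iq_i\lambda_ix_i,w\rangle$. We can therefore query linear forms of a view. Set

$$\rho=\frac1{16n^{3/2}},\qquad \eta=\frac{\rho}{1024\sqrt n}.$$

**Lemma 3.2 (Scaling).** For every probability vector $\nu$ on $[n]$ there is a scaling $\lambda$ such that $v_\lambda(w)_i^2\le8d\nu_i$ for all $i$ and all generic $w$.

**Lemma 3.3 (One net for all views).** There is a finite set $W$ of generic vectors, called *experts*, with $\log|W|=O(d\log(n\log(2\kappa)))$ and the following property. For every generic $w$, some $w^*\in W$ satisfies $\|v_\lambda(w)-v_\lambda(w^*)\|\le\eta$ for all scalings $\lambda$ simultaneously.

**Lemma 3.4 (Split or agree).** Every finitely supported distribution $\pi$ on unit vectors of $\mathbb R^n$ satisfies at least one of the following.

- (S) Some unit vector $q$ has $\pi(\langle q,v\rangle>\eta)\ge\frac14$ and $\pi(\langle q,v\rangle<-\eta)\ge\frac14$.
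- (A) Some $\hat v$, equal up to sign to a support point, has $\pi(\|v-\hat v\|\le\rho)\ge\frac1{128}$.

In case (S), one answer discredits a constant fraction of the experts. In case (A), many experts agree on the large coordinates of the view. By Lemma 3.2, those coordinates carry mass $\Omega(1/d)$, and a constant number of queries can test all their signs at once.

### 3.3 Algorithm Design: SplitOrVote and Upper Bounds

We describe the algorithm for one pool and for sign queries with answers in $\{+,-\}$. Appendix B.2 implements each sign query by $O(\gamma^{-2})$ queries to the owner, for all groups in parallel.

> **Algorithm 1: SplitOrVote**
>
> Give every expert weight 1. Set counters $c(i,+)=c(i,-)=0$ for $i\in[n]$. To *reward* a counter, add 2. To *penalize* it, subtract 1 unless it is already 0.
>
> Repeat $T$ times, with $\nu$ the probability vector $\nu_i\propto2^{-c(i,+)-c(i,-)}$:
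>
> 1. **Direct step.** If some $i$ has $\nu_i\ge1/(32d)$, query $x_i$. On answer $\sigma$, reward $c(i,\sigma)$, penalize $c(i,-\sigma)$, and end the step.
> 2. Otherwise, condition $\nu$ on $\{i:\nu_i\ge1/(2n)\}$, and take the scaling $\lambda$ given by Lemma 3.2 for this conditional distribution. Let $\pi$ be the law of the view of an expert drawn in proportion to its weight.
> 3. **Split step.** If (S) holds, query the form $\langle q,v\rangle$. On answer $\sigma$, halve the weight of every expert whose view has $\sigma\langle q,v\rangle<-\eta$.
> 4. **Vote step.** Otherwise, take $\hat v$ from (A). Choose a minimal set $H\subseteq\{i:\hat v_i^2\ge1/(2n)\}$ with $\nu(H)\ge1/(32d)$, and fix $o\in H$. Write $z_i=v_i/\hat v_i$. Sixteen times, draw fresh uniform signs $(a_i)_{i\in H}$ and query both forms
> $$z_o\pm\sum_{i\in H}a_i(z_i-z_o).\tag{2}$$
> If all 32 answers are $+$, the vote *passes*: reward $c(i,\operatorname{sign}\hat v_i)$ for each $i\in H$. Otherwise it *fails*: penalize these counters, and halve the weight of every expert whose view is within $\rho$ of $\hat v$.
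>
> Output for each $i$ the sign with the larger counter.

All unspecified choices follow fixed deterministic rules.

**Theorem 3.5 (Main theorem).** Suppose each of $k\ge1$ groups has a pool of $n$ points with condition number at most $\kappa$. Let $\delta\le1/2$ and

$$Q\ \ge\ C\,\frac d{\gamma^2}\,\log\frac{kn\log(2\kappa)}\delta .$$

There is an auditor that makes at most $Q$ queries and does not need to know $L$. For every model and every $(p,L)$-owner, with probability at least $1-\delta$:

- (i) in every pool, the fraction of wrong labels is at most $CL/(\gamma Q)$;
- (ii) if $L\le\gamma Q/(Cd)$, every label is correct.

The proof is in Appendix B. It uses two sets of weights for different purposes. The expert weights bound the total number of split steps and failed votes, although the scaling keeps changing. The point weights spread the remaining steps so that every point accumulates a score of $\Omega(T/d)$. A wrong counter drifts downward, so it can become that large only through paid lies, with high probability.

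**Corollary 3.6 (Exact labeling).** Let $1/4\le p<1/2$, $\delta\le1/10$, $n\ge\max\{d^2,k\}$ and $\log_2n\le b\le n$. The worst-case number of queries needed to label $b$-bit pools exactly is

$$\Theta\!\left(\frac{d\log(n/\delta)}{(1-2p)^2}+\frac{dL}{1-2p}\right).$$

By *extraction* we mean producing, for every group $g$, a classifier that disagrees with $h_g$ with probability at most $\varepsilon$ under $\mathcal D_g$.

**Corollary 3.7 (Auditing and extraction).** For arbitrary unknown distributions on $b$-bit points,

$$O\!\left(\frac{d}{\gamma^2}\log\frac{kdb}{\varepsilon\delta}+\min\{d,1/\varepsilon\}\frac L\gamma\right)$$

CGQs suffice, with probability $1-\delta$, to estimate all pairwise disparities within $\varepsilon$ and to extract the model.

Suppose also that $p\ge1/4$, $\delta\le1/10$, $\varepsilon\le(\gamma/d)^C$, $2\le k\le1/\varepsilon$ and $\log_2(2/\varepsilon)\le b\le1/\varepsilon$. Then estimating $\mu$ and extracting the model each have query complexity

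$$\Theta\big(d\gamma^{-2}\log(1/(\varepsilon\delta))+dL/\gamma\big).$$

This does not conflict with the NP-hardness result of Ajarra and Basu, which concerns finding a smallest identifying set of queries.

**Remark 3.8 (Noisy decision trees).** The proof recovers the signs of $\langle x_i,w\rangle$, including zeros, and applies directly to three-valued sign queries. For constant $p$ and $\delta$, it gives noise-tolerant randomized linear decision trees on $m$ real inputs. Their depth is $O(m\log m)$ for 3SUM and for sorting $X+Y$, and $O(m^2)$ for subset sum. The noiseless trees of Kane, Lovett and Moran (2019) are deeper by a factor $\log m$, although they are deterministic and use simpler queries.

## 4 Conclusion

For linear classifiers, adaptive corruption costs a factor $\Theta((1-2p)^{-2})$ over the counting bound, with no further logarithm at inverse-polynomial failure probability (**Q1**). Arbitrary lies cost an additive term, and a constant fraction of them causes only proportional damage (**Q2**). At high precision, auditing and extraction have the same query complexity (**Q3**).

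Our bounds count queries. The algorithm stores $(nb)^{O(d)}$ experts, and we do not give a polynomial-time implementation. We also leave open whether the $\log\log\kappa$ term is needed under noise.

# Appendix

## A Proofs of the Lower Bounds

Give every group $g\ge2$ a known model and a distribution on which that model outputs 0. Then $\mu=\mathbb E_{\mathcal D_1}h_1$. A CGQ response is a known function of the bit $h_1(q_1)$, and our owners alter only this bit. So it suffices to consider membership queries to $h_1$.

### A.1 Proof of Theorem 3.1(a)

**Step 1: The instance.** Let $m=d-1$ and $M=\lceil1/\varepsilon\rceil$. For $i\in[m]$ and $a\in[M]$, give the point $(-a,Me_i)$ probability $(2a-1)/(mM^2)$. Let $w_1=(1,t)$, with $t$ uniform on $[0,1]^m$. Then

$$\mu=\frac1m\sum_{i=1}^m\Big(\frac{\lfloor Mt_i\rfloor}M\Big)^2,\qquad\big|\mu-\|t\|^2/m\big|\le2\varepsilon.$$

The owner flips answers independently with probability $p$. By averaging, we may fix the auditor's randomness. Its answer sequence $Y$ then determines a number $z$ such that $|\|t\|^2-z|\le3\varepsilon m$ with probability at least $0.9$.

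**Step 2: The information obtained.** Let $Y^*$ be the clean answers to the queries asked. Given $(Y,Y^*)$, let $K$ be the convex set of parameters in the cube that have these clean answers. The likelihood of $(Y,Y^*)$ is constant on $K$ and zero elsewhere. Hence $t$ is conditionally uniform on $K$.

Given $Y$, the queries cut the cube into at most $(Q+1)^m$ cells of positive volume. By Fact C.3,

$$\mathbb E\log\frac1{\operatorname{vol}K}=I(t;Y,Y^*)\le I(t;Y)+H(Y^*\mid Y)\le Q\gamma^2+m\log(Q+1).\tag{3}$$

**Step 3: The information required.** Given $(Y,Y^*)$, draw $t'$ uniformly from $K$, independently of $t$. Put $\theta=1/(10m)$ and $t^{(j)}=t+j\theta(t'-t)$ for $j=0,1,2$.

Conditionally also on $t'$, the point $t^{(j)}$ is uniform on a copy of $K$ scaled by $1-j\theta$ and contained in $K$. Its density is therefore at most $(1-2\theta)^{-m}\le5/4$ times that of $t$. So, with probability at least $1-3\cdot\frac54\cdot0.1>0.6$, all three points satisfy $|\|t^{(j)}\|^2-z|\le3\varepsilon m$. On this event,

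$$2\theta^2\|t-t'\|^2=\|t^{(0)}\|^2-2\|t^{(1)}\|^2+\|t^{(2)}\|^2\le12\varepsilon m.$$

Thus $\|t-t'\|\le R:=25m^{3/2}\sqrt\varepsilon$ with probability at least $0.6$.

Given $K$, this last event has probability at most $(2R)^m/\operatorname{vol}K$. Hence $\operatorname{vol}K\le2(2R)^m$ with probability at least $0.2$. Since $\operatorname{vol}K\le1$ always, the left side of (3) is at least

$$0.2\Big(m\log\frac1{2R}-\log2\Big)\ge\frac m{20}\log\frac1\varepsilon,$$

where we used $\varepsilon\le(\gamma/d)^C$ with $C$ large.

We may assume $Q\le d\gamma^{-2}\log(1/\varepsilon)$. The same condition on $\varepsilon$ then gives $\log(Q+1)\le\frac1{40}\log(1/\varepsilon)$. So (3) yields $Q\gamma^2\ge\frac m{40}\log(1/\varepsilon)$. ∎

### A.2 Proof of Theorem 3.1(b) and (c)

**Step 1: Reduction to coordinate queries.** Let $\mathcal D_1$ be uniform on $e_1,\dots,e_d$. Let $w_1=(\sigma_ie^{u_i})_i$, where $\sigma\in\{\pm1\}^d$ and the $u_i$ are independent and uniform on $[0,U]$. Then $\mu$ is the fraction of positive entries of $\sigma$.

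Call a query $q\ne0$ *dominated* if one term $|q_i|e^{u_i}$ exceeds the sum of the others. Its clean answer is then determined by $\sigma_i\operatorname{sign}q_i$. A fixed query fails to be dominated only if two nonzero terms are within a factor $d$. This has probability at most $2d^2\log d/U$.

For fixed coins, the auditor has at most $2^Q$ possible queries. For large $U$, all the nonzero ones are dominated except with probability $\delta$. By drawing $u$ and simulating the auditor, we obtain an algorithm that queries only coordinates of $\sigma$. It estimates $\mu$ within $\varepsilon$ with failure probability at most $2\delta$, against every $(p,L)$-owner.

**Step 2: A rarely queried block.** Choose $B\ge\min\{d,1/\varepsilon\}/6$ disjoint blocks, each of $\lfloor2\varepsilon d\rfloor+1$ coordinates. Let $P_0$ be the law of the interaction when $\sigma$ is all negative and answers are flipped independently with probability $p$.

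Some block $J$ receives at most $Q/B$ queries in expectation under $P_0$. Let $\sigma^J$ be positive exactly on $J$. Its disparity exceeds $2\varepsilon$, so the algorithm distinguishes it from the all-negative vector with both error probabilities at most $2\delta$.

**Step 3: Noise.** Let $P_J$ be the law for $\sigma^J$ with independent flips. For $p\ge1/4$, the chain rule gives

$$\mathrm{KL}(P_0\|P_J)\le\frac QB\,\gamma\log\frac{1-p}p\le\frac{4\gamma^2Q}B.$$

By Fact C.4, $4\gamma^2Q/B\ge\log(1/(8\delta))$. This proves (b).

**Step 4: Lies.** Under $\sigma^J$, let the owner imitate $P_0$. On a query in $J$, it must give the false answer with probability $1-p$. It uses an attack with probability $p$ and a paid lie with probability $\gamma$. It stops imitating if its budget runs out.

A full imitation needs at most $\gamma Q/B$ paid lies in expectation. If this is at most $L/10$, Markov's inequality shows that the interaction is within total variation $1/10$ of $P_0$. The two error probabilities then sum to at least $0.9>4\delta$, a contradiction. This proves (c). ∎

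## B Proofs of the Upper Bounds

### B.1 The Three Lemmas

**Proof of Lemma 3.2.** For a positive vector $\lambda$, define the leverage scores

$$\tau_i=\max_{z:Xz\ne0}\frac{\lambda_i^2\langle x_i,z\rangle^2}{\sum_j\lambda_j^2\langle x_j,z\rangle^2}.$$

They are the diagonal entries of the orthogonal projection onto the column space of $\operatorname{diag}(\lambda)X$. Hence $\sum_i\tau_i\le d$.

Start from the all-ones vector. Cycle through the indices forever, halving $\lambda_i^2$ whenever $\tau_i>4d\nu_i$. Such a halving leaves $\tau_i>2d\nu_i$ and decreases no other score. So an index that has been halved satisfies $\tau_i>2d\nu_i$ at all later times. These indices have total $\nu$-mass at most $1/2$, and some index is never halved.

The vector $\lambda$ therefore converges to a limit with largest entry 1. The limit satisfies

$$\lambda_i^2\langle x_i,z\rangle^2\le4d\nu_i\sum_j\lambda_j^2\langle x_j,z\rangle^2\qquad\text{for all }i,z.\tag{4}$$

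This is trivial if $\lambda_i=0$. Otherwise $i$ was halved finitely often, so (4) held at all its later visits and passes to the limit.

Sort the limiting entries in decreasing order. Let $I$ be the initial segment ending at the first drop by a factor greater than $\kappa$, or $I=[n]$ if there is none. Its smallest entry $\lambda_0$ is at least $\kappa^{-n}$. For $z\in\operatorname{span}\{x_i:i\in I\}$,

$$\sum_{j\notin I}\lambda_j^2\langle x_j,z\rangle^2\le\frac{\lambda_0^2}{\kappa^2}\|X\|_F^2\|z\|^2\le\lambda_0^2\|X_Iz\|^2\le\sum_{j\in I}\lambda_j^2\langle x_j,z\rangle^2.$$

Set the entries outside $I$ to zero. Then (4) holds with $8d$ in place of $4d$ on this span. By orthogonal projection, it holds for every $z$. ∎

**Proof of Lemma 3.3.** Put $\alpha=\eta/(2\sqrt n)$, and let

$$\Theta=\{(1+\alpha)^j:|j|\le J\},\qquad J=\Big\lceil\frac{\log(\kappa^n/\alpha)}{\log(1+\alpha)}\Big\rceil.$$

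Consider the linear forms $\langle x_i,\cdot\rangle$ and $\langle x_i\pm\theta x_j,\cdot\rangle$ for $i,j\in[n]$ and $\theta\in\Theta$. Their number is polynomial in $n$ and $\log(2\kappa)$. Put into $W$ one generic representative of each sign pattern attained by a generic vector. Fact C.2 gives the bound on $|W|$.

Let $w^*$ represent the pattern of $w$. Fix a scaling $\lambda$, and choose $j$ maximizing $\lambda_j|\langle x_j,w\rangle|$. Define

$$y_i=\frac{\lambda_i\langle x_i,w\rangle}{\lambda_j|\langle x_j,w\rangle|}\in[-1,1].$$

Define $y_i^*$ from $w^*$ in the same way, with the same $j$.

If $\lambda_i=0$, both numbers vanish. Otherwise they have the same sign, and their absolute values compare identically with every point of the grid $(\lambda_i/\lambda_j)\Theta$. This grid has ratio $1+\alpha$ and spans $[\alpha,1]$. Hence $|y_i-y_i^*|\le\alpha$. Since $\|y\|\ge1$,

$$\|v_\lambda(w)-v_\lambda(w^*)\|\le\frac{2\|y-y^*\|}{\|y\|}\le2\alpha\sqrt n=\eta.\qquad∎$$

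**Proof of Lemma 3.4.** Assume that (S) fails. Let $P$ be a $2\times n$ matrix of independent standard Gaussians.

For a unit vector $a\in\mathbb R^2$, consider the midpoint of the interval of medians of $\langle a,Pv\rangle$ under $\pi$. It is continuous and odd in $a$, so it vanishes for some $a$. For that $a$, both events $\langle a,Pv\rangle\ge0$ and $\langle a,Pv\rangle\le0$ have mass at least $1/2$. Since (S) fails and $\|P^\top a\|\le\|P\|_F$,

$$\pi\big(|\langle a,Pv\rangle|\le\eta\|P\|_F\big)\ge1/4.$$

Markov's inequality gives $\|P\|_F\le2\sqrt n$ with probability at least $1/2$. Put $\zeta=2\sqrt n\,\eta=\rho/512$, and draw $v,v'$ independently from $\pi$. Let $\mathcal E$ be the event that $Pv$ and $Pv'$ lie within $\zeta$ of a common line through the origin. We have shown that $\Pr(\mathcal E)\ge1/32$.

On $\mathcal E$,
$$|\det(Pv,Pv')|\le2\zeta\max\{\|Pv\|,\|Pv'\|\}.$$
So one of the two vectors is within $2\zeta$ of the line spanned by the other. For fixed $v,v'$ at angle $\phi$, each of these two distances is distributed as $|N(0,\sin^2\phi)|$. Thus $\Pr(\mathcal E\mid v,v')\le4\zeta/\sin\phi$.

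If $\|v-v'\|$ and $\|v+v'\|$ both exceed $\rho$, then
$$\sin\phi=\tfrac12\|v-v'\|\,\|v+v'\|\ge\rho/2,$$
and this conditional probability is at most $1/64$. Therefore $\min\{\|v-v'\|,\|v+v'\|\}\le\rho$ with probability at least $1/64$. Averaging over $v'$ and choosing the better sign gives (A). ∎

### B.2 Proof of Theorem 3.5

**Step 1: Implementing sign queries.** We have $\operatorname{sign}\langle w_g,q\rangle=h_g(q)-h_g(-q)$. For $k=1$, two membership queries give this sign. For $k\ge2$, use the three CGQs

$$(q_1,q_2,\dots,q_k),\qquad(-q_1,q_2,\dots,q_k),\qquad(q_1,-q_2,\dots,-q_k).$$

Subtracting the second response from the first gives the sign for group 1. Subtracting the third from the first gives the signs for all other groups. So we run one copy of Algorithm 1 per group in lockstep, using at most 96 underlying queries per step.

Repeat each underlying query $r=\lceil120/\gamma^2\rceil$ times and take the most frequent response. Call these repetitions a *block*.

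To handle zero signs, observe that the algorithm has only finitely many possible query vectors. All are nonzero: a split form separates experts, and each form in (2) equals 1 at $\hat v$. Fix $\xi$ orthogonal to none of these vectors and to no pool point.

Perform two runs. Replace a zero answer to $q$ by $\operatorname{sign}\langle q,\xi\rangle$ in the first run, and by its negative in the second. For sufficiently small $t>0$, the clean answers are those of the fixed generic vectors $w_g+t\xi$ and $w_g-t\xi$. The sign of $\langle x_i,w_g\rangle$ is their common sign at $x_i$ if they agree, and zero otherwise.

Set $T=\lfloor Q/(192r)\rfloor$. It suffices to analyze one of the $2k$ runs, with a generic target $w$ and failure probability $\delta/(2k)$. By hypothesis, $T$ exceeds any chosen constant multiple of $d\log(kn\log(2\kappa)/\delta)$, provided $C$ is large enough.

**Step 2: Properties of a vote.** The set $\{i:\nu_i\ge1/(2n)\}$ has mass at least $1/2$. Lemma 3.2 therefore gives $\hat v_i^2\le16d\nu_i$ on this set, and $\hat v_i=0$ off it.

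The coordinates with $\hat v_i^2\ge1/(2n)$ contribute at least $1/2$ to $\|\hat v\|^2$. Their $\nu$-mass is thus at least $1/(32d)$, so $H$ exists. Every $\nu_i$ is below $1/(32d)$ in a vote step, and $H$ is minimal. Hence

$$\frac1{32d}\le\nu(H)\le\frac1{16d},\qquad|H|\le2n\,\nu(H)\le\frac nd.\tag{5}$$

Let $v=v_\lambda(w)$. With clean answers, the vote has two properties.

*Completeness.* If $\|v-\hat v\|\le2\rho$, then $|z_i-1|\le2\rho\sqrt{2n}\le1/(5n)$ for all $i\in H$. So $z_o\ge4/5$, and the sum in (2) has absolute value at most $2/5$. The vote passes.

*Soundness.* Suppose $\operatorname{sign}\hat v_i$ is wrong for some $i\in H$, so that $z_i<0$. If $z_o<0$, one of the two forms in (2) is always negative. If $z_o>0$, flipping $a_i$ changes the sum by $2|z_i-z_o|>2z_o$. For at least one value of $a_i$, one of the forms is then negative. So the vote passes with probability at most $2^{-16}$.

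**Step 3: Two kinds of bad step.** Call a step *unlucky* if either of the following occurs:

- one of its blocks contains at least $(p+\gamma/4)r$ attacks;
- it is a vote proposing some wrong sign, and its clean answers would pass.

By Fact C.1 and soundness, the conditional probability of an unlucky step, given the past, is at most

$$96e^{-15}+2^{-16}<\beta:=5\cdot10^{-5}.$$

By Fact C.1 again, at most $T/10^4$ steps are unlucky, except with probability $e^{-2\beta^2T}\le\delta/(4k)$.

Call a step *bought* if it is not unlucky but some block in it returns a false response. At least half of the responses in that block are false, so it contains at least $\gamma r/4$ paid lies. The number of bought steps is therefore at most

$$\ell:=\frac{4L}{\gamma r},\qquad\text{and}\qquad\frac\ell T\le\frac{1536\,L}{\gamma Q}.\tag{6}$$

We may assume $\ell\le T/10^4$. Otherwise, for large $C$, statement (i) is trivial and the hypothesis of (ii) fails.

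**Step 4: Few steps are splits or failed votes.** Let $E$ count these steps. Each multiplies the total expert weight by at most $1-1/256$.

Let $w^*$ be the expert given for $w$ by Lemma 3.3. A clean split answer never halves its weight, because the two views are within $\eta$. A clean vote never halves it either. Indeed, if its view is within $\rho$ of $\hat v$, then the view of $w$ is within $2\rho$, and the vote passes.

So $w^*$ is halved only in unlucky or bought steps, of which there are at most $2T/10^4$. Hence

$$2^{-2T/10^4}\le|W|\,e^{-E/256}.$$

Since $\log|W|\le T/10^4$, this gives $E\le768T/10^4<T/10$.

**Step 5: Every point obtains a large score.** Let $m_i=c(i,+)+c(i,-)$ and $\Phi=\sum_i2^{-m_i}$. Initially $\Phi=n$.

A direct step or a passed vote increases $m_i$ by at least 1 on a set of mass at least $1/(32d)$. It multiplies $\Phi$ by at most $1-1/(64d)$. By (5), a failed vote multiplies $\Phi$ by at most $1+1/(16d)$. A split leaves $\Phi$ unchanged. At the end,

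$$\log\Phi\le\log n-\frac{T-E}{64d}+\frac E{16d}\le\log n-\frac T{128d}\le-\frac T{256d}.$$

Put $K=T/(1024d)$. Then $m_i\ge4K$ for every $i$.

**Step 6: Wrong counters stay small.** Fix $i$, and let $c_i$ be the counter of its wrong sign. Call a step *relevant* if it is a direct step on $i$, or a vote proposing the wrong sign for $i$. Only relevant steps change $c_i$. A relevant step penalizes $c_i$ unless it is unlucky or bought.

Define a shadow counter $c_i'$, initially zero. In a relevant step, reward it if the step is unlucky and penalize it otherwise. Let $b_i$ count the bought relevant steps so far. Induction on the steps gives

$$c_i\le c_i'+3b_i.\tag{7}$$

Relevance is determined before the step's random signs and responses. In a relevant step, the conditional expectation of the new value of $2^{c_i'}$ is at most

$$4\beta\,2^{c_i'}+\max\{2^{c_i'-1},1\}\le2^{c_i'}+1.$$

Thus $\mathbb E\,2^{c_i'}\le T+1$ at the end. By Markov's inequality, all shadow counters end below $K$, except with probability

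$$n(T+1)2^{-K}=n(1024dK+1)2^{-K}\le\delta/(4k).$$

**Step 7: Counting errors.** Suppose neither exceptional event from Steps 3 and 6 occurs. If the output at $i$ is wrong, then $c_i\ge m_i/2\ge2K$. By (7), $b_i>K/3$.

Since $b_i\le\ell$, there are no errors when $\ell\le K/3$. Together with (6), this proves (ii).

In general, (5) and $n\ge d$ show that a step is relevant to at most $n/d$ points. So $\sum_ib_i\le\ell n/d$, and the number of errors is at most

$$\frac{3\ell n}{dK}=\frac{3072\,\ell n}T.$$

Apply (6) and add the errors of the two runs for each group. This proves (i). ∎

### B.3 Proofs of the Corollaries

**Proof of Corollary 3.6.** The upper bound follows from Theorem 3.5(ii) and (1).

Exactly labeling a pool that contains the standard basis solves the instance of Theorem 3.1(b,c) with $\varepsilon=1/(4d)$. This gives the terms $d\gamma^{-2}\log(1/\delta)$ and $dL/\gamma$.

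For the remaining term, use the points $(-a,Me_i)$ of Appendix A.1 with $M=\lfloor n/(d-1)\rfloor\ge\sqrt n$, padded with duplicates. They admit at least $M^{d-1}\ge4$ labelings. Under independent flips, Fano's inequality and Fact C.3 give

$$Q\gamma^2\ge0.9(d-1)\log M-\log2=\Omega(d\log n).\qquad∎$$

**Proof of Corollary 3.7.** Draw $n=\lceil C(d+\log(k/\delta))/\varepsilon^2\rceil$ points per group. By Fact C.5, with probability $1-\delta/2$, all positive rates and disagreement rates of linear classifiers are estimated within $\varepsilon/8$ on every pool.

Apply Theorem 3.5 with failure probability $\delta/2$. Use part (i) if $1/\varepsilon\le d$, and part (ii) otherwise. The stated budget leaves at most an $\varepsilon/8$ fraction of wrong labels in each pool.

The recovered labels give every group's rate within $\varepsilon/4$, and hence every disparity within $\varepsilon$. A linear classifier that best fits these labels disagrees with $h_g$ on at most an $\varepsilon/4$ fraction of the pool. Its error under $\mathcal D_g$ is therefore less than $\varepsilon$.

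The matching lower bound for auditing is Theorem 3.1. In those instances the distributions and all models other than $h_1$ are known. Extraction then gives an $\varepsilon$-accurate audit with no further queries, so the same lower bound applies to it. ∎

## C Auxiliary Facts

**Fact C.1 (Azuma–Hoeffding).** If $Z_1,\dots,Z_N\in\{0,1\}$ are adapted and have conditional means at most $a$, then $\Pr[\sum_tZ_t\ge(a+u)N]\le e^{-2u^2N}$ for $u>0$.

**Fact C.2 (Kane, Lovett and Moran, 2019, Lemma 2.1 of the arXiv version).** Any $m$ linear forms on $\mathbb R^d$ have at most $(2em)^d$ sign patterns, counting zeros.

**Fact C.3 (Channel capacity).** The answers to $Q$ adaptive binary queries, flipped independently with probability $p$, carry at most $Q\cdot\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(1/2))\le Q(1-2p)^2$ nats of information about the target.

**Fact C.4 (Bretagnolle–Huber).** For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

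**Fact C.5 (Uniform convergence).** For a class of sets of VC dimension $V$, a sample of size $O((V+\log(1/\delta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon$, with probability $1-\delta$. Halfspaces in $\mathbb R^d$ and their pairwise symmetric differences have $V=O(d)$.
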